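# How Far Does Implicit Conditioning Go? Optimal Full-Batch Risk Trajectories in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) often needs far fewer passes over the data than full-batch methods. For least squares, Paquette, Paquette, Adlam and Pennington measure this advantage by an implicit-conditioning ratio (ICR), whose baseline is momentum gradient descent. We determine how much of the advantage survives against every adaptive, randomized full-batch method. For Gaussian regression with covariance eigenvalues $j^{-\alpha}$ and target exponent $\zeta$, the optimal excess risk after $T$ passes has order $T^{-(\alpha+2)\zeta}$ until it meets the statistical floor. The lower bound holds in arbitrarily small neighborhoods of the exact power law, with constants independent of the neighborhood. As a consequence, on noiseless data SGD reaches the floor polynomially sooner than every full-batch method exactly when $\alpha<\sqrt2$, whereas the ICR favors it for all $\alpha<2$. The proof shows more generally that, for any spectrum and any target, logarithmic eigenvalue multiplicities suffice to make the best polynomial method of degree $2T+1$ a lower bound for all $T$-pass methods, up to a factor in the risk arbitrarily close to one.

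## 1 Introduction

One pass over $n$ samples pays for $n$ steps of SGD or for a single full gradient. Which is the better use of that pass depends on the data. Paquette et al. [1] made the dependence explicit for high-dimensional least squares. The number of epochs used by SGD is governed by an averaged condition number $\overline\kappa$, and that of momentum gradient descent by $\sqrt\kappa$. They propose $\mathrm{ICR}=\overline\kappa/\sqrt\kappa$ as the measure of SGD against the best full-batch methods, and observe that large outlying eigenvalues favor SGD.

Full-batch methods can exploit outliers too. Conjugate gradients (CG) removes each one in a single step [2], and its rate on power-law spectra was found by Velikanov and Yarotsky [3]. Deciding whether SGD beats the *best* full-batch method therefore requires a lower bound for all such methods, on the spectrum and target at hand.

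Existing lower bounds do not provide this. The classical ones concern deterministic methods [4]. For randomized methods, Wishart constructions [5, 6, 7] give worst-case exponents up to logarithms, including under spectral decay constraints [6], but the adversary chooses the shape of the spectrum and the target. Block Krylov reductions [8, 9, 10] allow general spectra but need large multiplicities. The most economical of these [10] repeats each of about $T$ eigenvalues at least of order $T$ times. Inside a power law, such a construction occupies $T^2$ ranks and reaches only the eigenvalue scale $T^{-2\alpha-2}$. The scale reached by CG is $T^{-\alpha-2}$.

Here we close this gap up to constants, for the population risk on Gaussian data. Our main tool is an exact identity: the mean error of any algorithm along an eigendirection is a polynomial in the eigenvalue, provided two copies of that eigenvalue are first removed. Randomizing the multiplicities then lets a single distribution of problems serve for all directions at once.

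### 1.1 Contributions

1. We find the optimal full-batch risk trajectory for power-law Gaussian regression, up to constants, in terms of passes, sample size and label noise (Theorem 1).
2. We reduce all full-batch methods to polynomial methods for arbitrary spectra and targets, using logarithmic multiplicities and losing a factor $1-\eta$ in the risk (Theorem 2).
3. We identify the region in which SGD beats every full-batch method, and the exponent of its advantage (Section 3.2).

## 2 Preliminaries and background

**Problem setting.** A problem is a pair $(\Sigma,\beta)$ with $\Sigma\succ0$, in any finite dimension $d$. The matrix $A\in\mathbb R^{n\times d}$ has iid rows $a_i\sim N(0,\Sigma)$. The labels are $b=A\beta+\sigma\xi$, with independent $\xi\sim N(0,I_n)$ and $\sigma\in[0,1]$. Write $\widehat\Sigma=A^TA/n$ and $\|x\|_M^2=x^TMx$. The excess population risk is
$$\mathcal R(x)=\|x-\beta\|_\Sigma^2 .$$
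For eigenpairs $(\lambda_j,v_j)$ of $\Sigma$ in decreasing order, call $e_j=\lambda_j\langle\beta,v_j\rangle^2$ the *energy* in direction $j$.

**Algorithms.** Multi-pass SGD starts at $x_0=0$ and iterates
$$x_{k+1}=x_k-\gamma_k(\langle a_{i_k},x_k\rangle-b_{i_k})\,a_{i_k},$$
with iid uniform indices $i_k$. In $T$ epochs it takes $nT$ steps.

A *$T$-epoch full-batch method* sees $n$, $d$ and $b$, makes $2T$ adaptively chosen products with $A$ or $A^T$, and returns any vector $\hat x$. It may be randomized and has unlimited memory and exact arithmetic. One gradient of the training loss costs two products. The class thus contains $T$ steps of momentum, CG, quasi-Newton methods or Adam. It also contains $T$ steps of any mini-batch gradient method, at any batch size.

**Polynomial methods.** Suppose $\Sigma$ has distinct eigenvalues $t_1,\dots,t_J$, with total energy $s_k>0$ in the $k$th eigenspace. With infinite data, the best point in the span of $r$ successive gradients has risk
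$$K_r=\min\Big\{\sum_k s_k\,p(t_k)^2:\ \deg p\le r,\ p(0)=1\Big\}.$$
Call $\ell\in\mathbb R^J$ a *rule of order $r$* if $\sum_k\ell_k\,p(t_k)=p(0)$ for every polynomial of degree at most $r$. Such a rule requires $J\ge r+1$. The following duality is standard.

**Lemma 1.** If $K_r>0$, some rule of order $r$ satisfies $\sum_k\ell_k^2/s_k=1/K_r$.

*Proof.* The minimizer $p_*$ is orthogonal, for the weights $s_k$, to all polynomials of degree at most $r$ that vanish at $0$. Hence $\ell_k=s_kp_*(t_k)/K_r$ is such a rule. ∎

**Assumptions.** Fix $\alpha>1$ and $\zeta\in(0,1)$. For $\eta\in[0,\frac12]$, let $\mathcal P_\eta$ contain the problems for which, in some ordered eigenbasis,
$$\big|j^{\alpha}\lambda_j-1\big|\le\eta\quad\text{and}\quad\Big|j^{\alpha\zeta}\sum_{i\ge j}e_i-1\Big|\le\eta\qquad\text{for all }j\le d .$$
Thus $\mathcal P_0$ is the exact power law with arbitrary eigenvectors. An isotropic signal, as in the generative model of [1], has the exponent $\zeta=1-1/\alpha$. Put
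$$\delta_n=\max\big\{n^{-\alpha},\ (\sigma^2/n)^{\alpha/(1+\alpha\zeta)}\big\}.$$
The quantity $\delta_n^\zeta$ is the statistical floor (cf. [11]). Positive constants $c,C,C_1,C_2$ depend only on $\alpha$ and $\zeta$.

## 3 Main results

Our first result describes the best risk trajectory available to any full-batch method.

**Theorem 1 (Optimal full-batch trajectory).** For every $\eta\in(0,\frac12]$ there is an $n_0=n_0(\alpha,\zeta,\eta)$ such that, for all $n,T\ge n_0$ and $\sigma\in[0,1]$,
$$c\,\big(T^{-(\alpha+2)\zeta}+\delta_n^{\zeta}\big)\ \le\ \inf_{\hat x}\ \sup_{\mathcal P_\eta}\ \mathbb E\,\mathcal R(\hat x)\ \le\ C\,\big(T^{-(\alpha+2)\zeta}+\delta_n^{\zeta}\big).$$
The infimum is over all $T$-epoch full-batch methods, and $c,C$ do not depend on $\eta$. CG on a ridge objective attains the upper bound.

The exponent $(\alpha+2)\zeta$ is the one found for CG in [3]. What is new is that no method improves on it, even with unlimited data and with the spectrum and energy profile known to any fixed relative precision.

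### 3.1 No escape from polynomials

The mechanism behind Theorem 1 does not need a power law.

**Theorem 2 (Reduction to polynomial methods).** Fix distinct $t_1,\dots,t_J>0$, energies $s_1,\dots,s_J>0$, and $\eta\in(0,1)$. Consider all problems whose eigenvalues are the $t_k$, with energy $s_k$ in the $k$th eigenspace and all multiplicities at most $C\eta^{-1}\log(2J/\eta)$. Here $C$ is an absolute constant. For all $n,\sigma,T$ and every $T$-epoch full-batch method, the supremum over these problems satisfies
$$\sup\ \mathbb E\,\mathcal R(\hat x)\ \ge\ (1-\eta)\,K_{2T+1}.$$

A polynomial method attains $K_T$ as $n\to\infty$. The degree $2T+1$ is familiar from the deterministic theory [4]. The multiplicities here do not depend on $T$, and the risk loses no factor depending on $T$ or $d$. This matters when the risk decays only polynomially, since a polynomial loss would change the exponent.

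### 3.2 The limit of implicit conditioning

For the comparison we need the trajectory of SGD in the same model. Rates of this form are known in closely related settings [12, 13], and we give a short proof for ours. Write $\mathbb E[X;\mathcal G]=\mathbb E[X\mathbf 1_{\mathcal G}]$.

**Theorem 3 (SGD trajectory).** Let $(\Sigma,\beta)\in\mathcal P_{1/2}$, $n\ge C$, $T\ge1$ and $N=nT$.

1. For a constant step size depending only on $\alpha,\zeta,\sigma,n,T$, the average $\bar x$ of $x_0,\dots,x_{N-1}$ satisfies
$$\mathbb E[\mathcal R(\bar x);\mathcal G]\le C\big((N/\log n)^{-\zeta}+\delta_n^\zeta\big),$$
where $\mathcal G$ depends only on $A$ and has probability at least $1-C/n$.
2. Suppose $d\ge CN^{1/\alpha}$. Take any steps $\gamma_k\in[0,2/\operatorname{tr}\widehat\Sigma]$ depending only on $A$, and any fixed convex combination $\bar x$ of $x_0,\dots,x_N$. Then $\mathbb E[\mathcal R(\bar x);\mathcal G]\ge cN^{-\zeta}$ for every event $\mathcal G$ that depends only on $A$ and has probability at least $3/4$.

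The range in part 2 covers all step sizes for which the ridgeless Volterra equation of [1] converges.

Above the floor, $N$ steps of SGD are therefore worth $N^{1/(\alpha+2)}$ optimal full-batch steps, up to a logarithm. In the notation of [1], the risk level $\delta^\zeta$ corresponds to the ridge penalty $n\delta$, for which $\kappa\asymp1/\delta$ and $\overline\kappa\asymp1/(n\delta)$. When $\overline\kappa\gtrsim1$, the ratio of SGD epochs to optimal full-batch epochs is, up to a logarithm,
$$\frac{\overline\kappa}{\kappa^{1/(\alpha+2)}}\qquad\text{in place of}\qquad\mathrm{ICR}=\frac{\overline\kappa}{\kappa^{1/2}} .$$

**Corollary 4 (Phase boundary).** Let $\sigma\in\{0,1\}$, fix $\eta\in(0,\frac12]$, and write $\delta_n=n^{-\omega}$. To come within a sufficiently large constant factor of the floor on $\mathcal P_\eta$, in the senses of Theorems 1 and 3, the best full-batch method needs $\Theta(n^{\omega/(\alpha+2)})$ epochs and SGD needs $n^{\max(\omega-1,0)+o(1)}$ epochs. Hence SGD is polynomially faster than every full-batch method if and only if
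$$\omega<\frac{\alpha+2}{\alpha+1}.$$

This follows by solving the bounds of Theorems 1 and 3 for $T$. The two cases are as follows.

| Labels | $\omega$ | SGD beats every full-batch method | ICR favors SGD |
|---|---|---|---|
| noiseless | $\alpha$ | $\alpha<\sqrt2$ | $\alpha<2$ |
| noisy | $\frac{\alpha}{1+\alpha\zeta}$ | $\zeta>\frac{\alpha^2-2}{\alpha(\alpha+2)}$ | $\zeta>\frac{\alpha-2}{2\alpha}$ |

The advantage is largest at $\omega=1$, the case of an isotropic signal with noisy labels. There SGD needs $O(\log n)$ epochs and every full-batch method needs at least $cn^{1/(\alpha+2)}$. The gain approaches $n^{1/3}$ as $\alpha\downarrow1$, while the ICR indicates $n^{1/2}$. In the other direction, for noiseless data with $\sqrt2<\alpha<2$, the ICR tends to zero although CG is polynomially faster than SGD.

## 4 Conclusion

In an explicit range of power-law problems, implicit conditioning gives SGD an advantage that no full-batch method can remove. Both the range and the advantage are smaller than the comparison with momentum suggests. Since mini-batch gradients are covered by our oracle, $(\alpha+2)\zeta$ also bounds the per-step scaling exponent of every gradient-based optimizer on these classes.

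Some limitations remain. The lower bound is local minimax: its instances have repeated eigenvalues, and we do not prove it at $\eta=0$. The CG upper bound assumes exact arithmetic. We also leave open whether the degree $2T+1$ in Theorem 2 can be reduced to $(1+o(1))T$.

---

# Supplementary material

1. Appendix A proves a general lower bound and deduces Theorem 2.
2. Appendix B proves the lower bound in Theorem 1.
3. Appendix C proves the upper bound in Theorem 1, and Theorem 3.

## A Every method is a polynomial method on average

The argument is in the spirit of the polynomial method [14]. Low-rank Fourier frequencies are used for quantum matrix queries in [15]. The geometric randomization of counts in Section A.3 is borrowed from differential privacy [16].

Fix distinct *nodes* $t_1,\dots,t_J>0$, energies $s_k>0$, and integer *caps* $M_k\ge1$. Fix also a finite list of *spectator* pairs (eigenvalue, energy), whose eigenvalues are positive and may coincide with nodes. For $m\in\mathbb Z_{\ge0}^J$, the *list $m$* consists of the spectators, the pairs $(t_k,s_k)$, and $2m_k$ copies of $(t_k,0)$ for each $k$. Call $m$ *admissible* if $m_k\le M_k$ for all $k$ and at most one $m_k$ is zero.

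**Proposition 5.** Suppose a $T$-epoch full-batch method has expected risk at most $\rho$ on every problem that has an admissible list in some eigenbasis. Then, for every rule $\ell$ of order $2T+1$ and every $\theta>1$,
$$1\le\sqrt\rho\,\Bigg(\theta\Big(\sum_k\frac{\ell_k^2}{s_k}\Big)^{1/2}+\sum_k\theta^{1-M_k}\frac{|\ell_k|}{\sqrt{s_k}}\Bigg).\tag{1}$$

Throughout this appendix, $q=2T$ and $r=q+1$.

### A.1 Removing the samples and the adaptivity

Given a list $(\lambda_i,e_i)_{i\le d}$, put $D=\operatorname{diag}(\sqrt{\lambda_i})$. Draw independent Haar orthogonal matrices $U,V$ and set
$$S=UDV^T,\qquad y=U(\sqrt{e_i})_{i\le d},\qquad\Sigma=S^TS,\qquad\beta=S^{-1}y .$$
This problem has the given list, and $\mathcal R(x)=\|y-Sx\|^2$. Its data can be generated as $A=ZS$ and $b=Zy+\sigma\xi$, where $Z$ is an independent standard Gaussian matrix.

We regard $(Z,\xi)$ as part of the method's random seed. The method then becomes a randomized procedure that sees $y$ and makes $q$ products with $S$ or $S^T$. The next lemma disposes of adaptivity.

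**Lemma 6.** Let $(\varphi,S,y)$ be random, with $\varphi$ a bounded scalar. Suppose
$$\mathbb E\big[\varphi\,e^{\mathrm i\langle\Xi,S\rangle+\mathrm i\langle w,y\rangle}\big]=0$$
for all vectors $w$ and all matrices $\Xi$ of rank at most $q$. Let $\mathcal F_j$ be generated by $y$ and the first $j$ answers received by a deterministic adaptive procedure. Then $\mathbb E[\varphi\mid\mathcal F_q]=0$.

*Proof.* Using regular conditional laws, we show by induction that almost surely
$$\mathbb E\big[\varphi\,e^{\mathrm i\langle\Xi,S\rangle}\mid\mathcal F_j\big]=0\quad\text{for all }\Xi\text{ of rank at most }q-j .$$
The left side is continuous in $\Xi$. By passing to a countable dense set, it suffices to treat each fixed $\Xi$.

For $j=0$, the claim is uniqueness of the Fourier transform in the variable $y$. Assume the claim at step $j<q$ and condition on $\mathcal F_j$. The next query is now fixed, say $Sx$. If $\operatorname{rank}\Xi\le q-j-1$, then $\Xi+wx^T$ has rank at most $q-j$, and so
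$$\mathbb E\big[\varphi\,e^{\mathrm i\langle\Xi,S\rangle}e^{\mathrm i\langle w,Sx\rangle}\mid\mathcal F_j\big]=0\quad\text{for all }w .$$
Fourier uniqueness in the variable $Sx$ gives the claim at step $j+1$. For a query $S^Tx$, use $\Xi+xw^T$. Finally take $j=q$ and $\Xi=0$. ∎

### A.2 The deletion identity

Write $\mathbb E_m$ for expectation under the list $m$. Let $u_k,v_k$ be the columns of $U,V$ belonging to the pair $(t_k,s_k)$, and let $1_k$ be the $k$th coordinate vector.

**Lemma 7.** Let all $m_k\ge1$, and let $\ell$ be a rule of order $r$. For all $w$ and all $\Xi$ of rank at most $q$,
$$\sum_k\ell_k\sqrt{t_k/s_k}\;\mathbb E_{m-1_k}\big[v_k\,e^{\mathrm i\langle\Xi,S\rangle+\mathrm i\langle w,y\rangle}\big]=0 .$$

*Proof. Step 1. Gaussian representation.* The lists $m-1_k$ all have the same length $d\ge J>r$. Fix $z\in\mathbb R^d$; we show that the sum is orthogonal to $z$. Choose $d\times r$ matrices $W_1,W_2$ with orthonormal columns, such that the range of $W_1$ contains $w$ and the columns of $\Xi$, and the range of $W_2$ contains $z$ and the rows of $\Xi$.

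Let $g_i,h_i$, for $i\le d$, be independent $N(0,I_r)$ vectors, and define
$$X=(X_1,X_2,X_3,X_4)=\Big(\sum_i g_ig_i^T,\ \sum_i h_ih_i^T,\ \sum_i\sqrt{\lambda_i}\,g_ih_i^T,\ \sum_i\sqrt{e_i}\,g_i\Big).$$
The rows of $U^TW_1$ and $V^TW_2$ can be realized as $X_1^{-1/2}g_i$ and $X_2^{-1/2}h_i$. Give the pair $(t_k,s_k)$ the index $k$. Then
$$W_1^TSW_2=X_1^{-1/2}X_3X_2^{-1/2},\qquad W_1^Ty=X_1^{-1/2}X_4,\qquad W_2^Tv_k=X_2^{-1/2}h_k .$$
In particular, the exponential in the lemma is a function of $X$, the same function for every $k$. It therefore suffices to prove
$$\sum_k\ell_k\sqrt{t_k/s_k}\;\mathbb E_{m-1_k}[h_kf(X)]=0\tag{2}$$
for bounded measurable $f$. The factor $X_2^{-1/2}$ can then be inserted by truncation and dominated convergence, since $\|X_2^{-1/2}h_k\|\le1$.

*Step 2. Characters.* By Fourier uniqueness, we may take
$$f(X)=\exp\Big(\mathrm i\big[\tfrac12\langle\Theta_1,X_1\rangle+\tfrac12\langle\Theta_2,X_2\rangle+\langle\Theta,X_3\rangle+\langle w',X_4\rangle\big]\Big),$$
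with real parameters and $\Theta_1,\Theta_2$ symmetric. This is a product over $i$ of independent factors $f_{\lambda_i,e_i}(g_i,h_i)$. Set $N_1=I-\mathrm i\Theta_1$, $N_2=I-\mathrm i\Theta_2$, and
$$N(\lambda)=\begin{pmatrix}N_1&-\mathrm i\sqrt\lambda\,\Theta\\-\mathrm i\sqrt\lambda\,\Theta^T&N_2\end{pmatrix},\qquad P(\lambda)=N_2+\lambda\,\Theta^TN_1^{-1}\Theta .$$
Both $N_1$ and $N(\lambda)$ have the form $I-\mathrm iM$ with $M$ real symmetric, so they are invertible. The Schur complement $P(\lambda)$ is then invertible too, and $\det N(\lambda)=\det N_1\det P(\lambda)$. Gaussian integration gives
$$(\mathbb Ef_{\lambda,0})^2=\frac1{\det N(\lambda)},\qquad\mathbb E\Big[\binom gh f_{\lambda,e}\Big]=\mathrm i\sqrt e\,N(\lambda)^{-1}\binom{w'}0\,\mathbb Ef_{\lambda,e}.$$
The lower left block of $N(\lambda)^{-1}$ is $\mathrm i\sqrt\lambda\,P(\lambda)^{-1}\Theta^TN_1^{-1}$. Hence
$$\mathbb E[hf_{\lambda,e}]=-\sqrt{e\lambda}\;P(\lambda)^{-1}\Theta^TN_1^{-1}w'\;\mathbb Ef_{\lambda,e}.$$

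*Step 3. Deletion clears the denominator.* Let $\Phi$ be the product of $\mathbb Ef_{\lambda,e}$ over the full list $m$. Removing two copies of $(t_k,0)$ multiplies this product by $\det N(t_k)$. Therefore
$$\sqrt{t_k/s_k}\;\mathbb E_{m-1_k}[h_kf(X)]=-\Phi\,\det(N_1)\;t_k\operatorname{adj}\!\big(P(t_k)\big)\,\Theta^TN_1^{-1}w' .$$
The $r\times r$ matrix $P(t)$ is affine in $t$. The right side is thus the value at $t_k$ of a single vector polynomial of degree at most $r$ that vanishes at $0$. The rule $\ell$ annihilates it, which proves (2). ∎

Now define the mean residual at node $k$ by
$$\varepsilon_k(m)=\mathbb E_m\langle u_k,\,y-S\hat x\rangle=\sqrt{s_k}-\sqrt{t_k}\;\mathbb E_m\langle v_k,\hat x\rangle .$$
For admissible $m$, Jensen's inequality and the orthonormality of the $u_k$ give
$$\sum_k\varepsilon_k(m)^2\le\rho .\tag{3}$$

Suppose $1\le m_k\le M_k$ for all $k$. Draw $k$ uniformly, and then draw $(S,y)$ from the list $m-1_k$. By Lemma 7, each coordinate of $\ell_k\sqrt{t_k/s_k}\,v_k$ can serve as $\varphi$ in Lemma 6. Conditioning on the seed, we obtain for every $R>0$
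$$\sum_k\ell_k\sqrt{t_k/s_k}\;\mathbb E_{m-1_k}\big[\langle v_k,\hat x\rangle;\ \|\hat x\|\le R\big]=0 .$$
Finite risk makes $\langle v_k,\hat x\rangle$ integrable, so we may let $R\to\infty$. Since $\sum_k\ell_k=1$, the result is
$$\sum_k\frac{\ell_k}{\sqrt{s_k}}\,\varepsilon_k(m-1_k)=1 .\tag{4}$$

### A.3 Random multiplicities

Each term of (4) refers to a different list, so (3) does not yet control their sum of squares. We choose $m$ so that its law changes little under a deletion.

*Proof of Proposition 5.* Draw the $m_k\in\{1,\dots,M_k\}$ independently, with $\Pr(m_k=j)\propto\theta^j$. Then $\Pr(m_k=j)=\theta\Pr(m_k=j-1)$ for $2\le j\le M_k$, and $\Pr(m_k=1)\le\theta^{1-M_k}$. Separating the event $m_k=1$ and using (3) on it,
$$\mathbb E|\varepsilon_k(m-1_k)|\le\theta\,\mathbb E|\varepsilon_k(m)|+\theta^{1-M_k}\sqrt\rho .$$
Average (4) over $m$ and insert this bound. By Cauchy–Schwarz and (3), every $m$ in the support satisfies
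$$\sum_k\frac{|\ell_k|}{\sqrt{s_k}}\,|\varepsilon_k(m)|\le\sqrt\rho\,\Big(\sum_k\frac{\ell_k^2}{s_k}\Big)^{1/2}.$$
This gives (1). ∎

*Proof of Theorem 2.* We may assume $K_r>0$. Use the rule of Lemma 1, no spectators, and $\theta=1+\eta/4$. Choose a common cap $M=O(\eta^{-1}\log(2J/\eta))$ with $\sqrt J\,\theta^{1-M}\le\eta/4$. All multiplicities are at most $2M+1$. By Cauchy–Schwarz, the bracket in (1) is at most $(1+\eta/2)K_r^{-1/2}$. Hence $\rho\ge(1+\eta/2)^{-2}K_r\ge(1-\eta)K_r$. ∎

## B Lower bounds near the exact power law

The exact power law in dimension $d$ has $\lambda_j=j^{-\alpha}$, energies $e_j=j^{-\alpha\zeta}-(j+1)^{-\alpha\zeta}\asymp j^{-1-\alpha\zeta}$ for $j<d$, and $e_d=d^{-\alpha\zeta}$. We prove the two terms of the lower bound separately.

### B.1 The computational term

*Step 1. Windows.* Put $r=2T+1$ and $\mu=(8\alpha r)^{-\alpha}r^{-2}$. Let $\tau_0=\frac14$ and $\tau_k=k^2$ for $1\le k\le r$. The eigenvalue $\mu\tau$ sits at the real rank $j(\tau)=(\mu\tau)^{-1/\alpha}$. We have
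$$j(\tau_k)\ge8\alpha r,\qquad|j'(\tau)|=\frac{j(\tau)}{\alpha\tau},$$
and $|j'|$ is decreasing. Start from the exact power law with $d\ge2j(\tau_0)$.

Say that an index $j$ lies in an interval if $\lambda_j/\mu$ does, and call $I_k=[\tau_k,\tau_k+\frac14)$ the $k$th window. The gap between $I_{k-1}$ and $I_k$ has length at least $k/2$. The number of indices in it is therefore at least
$$\frac k2\cdot\frac{8\alpha r}{\alpha k^2}-1\ge3 .$$

*Step 2. Blocks.* Fix a large integer $L$ depending on $\eta$, and let $T$ be large in terms of $L$. We form disjoint blocks of consecutive indices.

- For $k<L$, cut $I_k$ into $L$ equal subintervals. The indices in each subinterval form a block. Its node is $\mu$ times the left endpoint, and its cap is $L$. Its size is at least $c\,j(\tau_k)/(L\tau_k)$, which exceeds $2L+1$ for large $T$.
- For $k\ge L$, form one block from the indices in $I_k$ and the first three indices with $\lambda_j<\mu\tau_k$. Its node is $\mu\tau_k$, and its cap is $1$. Its size is at least $\max\{3,\ c\,j(\tau_k)/\tau_k\}$.

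Every index in a block of window $k$ has energy at least $c\,j(\tau_k)^{-1-\alpha\zeta}$. The total energy $s$ of such a block thus satisfies
$$s\ge c\,\mu^\zeta\tau_k^{\zeta-1}/L\quad(k<L),\qquad s\ge c\,\mu^\zeta\tau_k^{\zeta-1}\quad(k\ge L).\tag{5}$$

In each block, replace all eigenvalues by the node and move all the energy to one index. If the cap is $M$, designate $2M$ other indices of the block as its removable copies. All remaining indices, inside or outside the blocks, are spectators.

*Step 3. Admissible lists belong to $\mathcal P_\eta$.* The replacement preserves the order of the eigenvalues and changes each by a factor $1+O(1/L)+O(1/T)$. A block $[j_1,j_2]$ has $(j_2+1)/j_1=1+O(1/L)+O(1/T)$. Tail energies inside it stay between $(j_2+1)^{-\alpha\zeta}$ and $j_1^{-\alpha\zeta}$, and those outside the blocks are unchanged.

An admissible list deletes at most $2L^3+2$ indices. They carry no energy and have rank at least $r$. Deletion therefore changes each rank by a factor $1+O(L^3/T)$. Taking $L$ large and then $T$ large puts every admissible problem in $\mathcal P_\eta$.

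*Step 4. A rule with decaying weights.* For distinct $z_0,\dots,z_r>0$, the Lagrange weights $\prod_{j\ne k}z_j/(z_j-z_k)$ form a rule of order $r$. They are invariant under a common scaling of the nodes. For $z_k=\tau_k$, the weight at $k=0$ is $\prod_{j=1}^r(1-\frac1{4j^2})^{-1}\le\frac\pi2$. For $k\ge1$, its absolute value is
$$\frac{1/4}{k^2-1/4}\cdot\frac{2\,(r!)^2}{(r-k)!\,(r+k)!}\le\frac{2}{3k^2}.$$

Now move each $z_k$ anywhere within $I_k$. Each difference changes by at most $\frac14$, and $|\tau_j-\tau_k|\ge\frac34(j-k)^2$. The absolute value of the $k$th weight therefore grows by a factor of at most
$$\prod_{j\ne k}\Big(1+\frac1{4\tau_j}\Big)\Big(1-\frac1{3(j-k)^2}\Big)^{-1}\le C .$$
It remains at most $C/\tau_k$.

For each $i\le L$, take the Lagrange rule that uses the $i$th node of every window $k<L$ and the single node of every other window. Let $\ell$ be the average of these $L$ rules. By (5), a node of window $k$ has
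$$\frac{|\ell|}{\sqrt s}\le C\mu^{-\zeta/2}\,\tau_k^{-(1+\zeta)/2}\times\begin{cases}L^{-1/2},&k<L,\\1,&k\ge L.\end{cases}$$

*Step 5. Conclusion.* The series $\sum_k\tau_k^{-(1+\zeta)/2}$ converges, and $2^{1-L}\sqrt L\le1$. With $\theta=2$, both terms in the bracket of (1) are thus at most $C\mu^{-\zeta/2}$, uniformly in $L$. Proposition 5 gives
$$\rho\ge c\mu^\zeta\ge cT^{-(\alpha+2)\zeta}. \qquad∎$$

### B.2 The statistical floor

These standard arguments apply to every estimator.

*Noise.* Suppose $\sigma>0$. Use the exact power law in a fixed eigenbasis, with independent uniform signs on the coordinates of $\beta$. Flipping sign $j$ changes the law of the data by Kullback–Leibler divergence $2ne_j/\sigma^2$. This is at most $\frac12$ for $j_1\le j<d=2j_1$, where $j_1=\lceil C(n/\sigma^2)^{1/(1+\alpha\zeta)}\rceil$. By Pinsker's inequality, each such sign is misidentified with probability at least $\frac14$, at a cost of at least $e_j$. The average risk is therefore at least $cj_1^{-\alpha\zeta}\ge c(\sigma^2/n)^{\alpha\zeta/(1+\alpha\zeta)}$.

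*Finite rank.* Use the exact power law with $d=4n$, but replace the coordinates $n<j\le3n$ of $\Sigma^{1/2}\beta$ by independent $N(0,e_j)$ variables. By Kolmogorov's maximal inequality, the problem lies in $\mathcal P_\eta$ except with probability $C/(n\eta^2)$.

Given $A$ and $A\beta$, these $2n$ coordinates are Gaussian. Their conditional covariance has at least $n$ eigenvalues that are at least $\min_{n<j\le3n}e_j\ge cn^{-1-\alpha\zeta}$. By Anderson's inequality, the risk stochastically dominates $cn^{-1-\alpha\zeta}\chi_n^2$. For $n\ge n_0$, with probability at least $\frac12$ the problem lies in $\mathcal P_\eta$ and the risk exceeds $cn^{-\alpha\zeta}$. This completes the lower bound of Theorem 1. ∎

## C Trajectories of CG and SGD

### C.1 Common estimates

For $\delta>0$, put
$$u=(\Sigma+\delta I)^{-1}\Sigma\beta,\qquad\mathcal K=\mathcal R(u)+\delta\|u\|^2=\sum_j\frac{e_j\delta}{\lambda_j+\delta},\qquad d_\delta=\sum_j\frac{\lambda_j}{\lambda_j+\delta}.$$
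On $\mathcal P_{1/2}$, the energy on eigenvalues at most $\lambda$ is at most $C\lambda^\zeta$. Since $\zeta<1<\alpha$,
$$\mathcal K\le C\int_\delta^\infty\lambda^{\zeta}\,\frac{\delta\,d\lambda}{\lambda^2}\le C\delta^\zeta,\qquad d_\delta\le C\delta^{-1/\alpha}.\tag{6}$$

We use two published facts about $N(0,\Gamma)$ vectors. For $t\ge1$, each holds with probability at least $1-e^{-t}$.

- The sample covariance of $n$ such vectors satisfies $\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|\max(\sqrt x,x)$, where $x=(t+\operatorname{tr}\Gamma/\|\Gamma\|)/n$ [17].
- One such vector has squared norm at most $2\operatorname{tr}\Gamma+3t\|\Gamma\|$ [18].

Suppose $\delta\ge C_1\delta_n$ with $C_1$ large. Then $d_\delta/n$ is at most a small constant, and $\sigma^2(d_\delta+\log n)/n\le C\delta^\zeta$. Let $B=\widehat\Sigma+\delta I$. The first fact, applied to the vectors $(\Sigma+\delta I)^{-1/2}a_i$, shows that
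$$\mathcal G_0=\big\{\tfrac12(\Sigma+\delta I)\preceq B\preceq\tfrac32(\Sigma+\delta I)\big\}$$
has probability at least $1-e^{-cn}$. On $\mathcal G_0$, every $x$ satisfies
$$\mathcal R(x)\le4\|x-u\|_B^2+2\mathcal K .\tag{7}$$

Define
$$h=A^T(b-Au)/n=\widehat\Sigma(\beta-u)+\sigma A^T\xi/n,\qquad Q=\|h\|_{B^{-1}}^2+\delta\|u\|^2 .$$
We have $\widehat\Sigma B^{-1}\widehat\Sigma\preceq\widehat\Sigma$, and $B^{-1}\preceq2(\Sigma+\delta I)^{-1}$ on $\mathcal G_0$. Therefore
$$\mathbb E[Q;\mathcal G_0]\le2\mathcal K+4\sigma^2d_\delta/n\le C\delta^\zeta .\tag{8}$$

### C.2 The upper bound in Theorem 1

Let $k=\lfloor(T-1)/2\rfloor$ and $\delta=\max\{C_1\delta_n,\frac32k^{-\alpha-2}\}$. Run $2k$ steps of CG from zero on $Bx=A^Tb/n$. This uses at most $2T$ products. The exact solution $x_\delta$ satisfies $x_\delta-u=B^{-1}(h-\delta u)$, so $\|x_\delta-u\|_B^2\le2Q$.

The CG output satisfies $\|\hat x-x_\delta\|_B\le\|p(B)x_\delta\|_B$ for every $p$ of degree at most $2k$ with $p(0)=1$. If $d\le k$, it is exact. Otherwise, let $\Lambda=\lambda_{k+1}(B)$, which is at most $\frac32(k^2+1)\delta$ on $\mathcal G_0$. Removing outliers as in [2], take
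$$p(t)=f(t)\prod_{i\le k}\Big(1-\frac t{\lambda_i(B)}\Big),\qquad f(\Lambda\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$
Here $f$ is a polynomial of degree $k$ with $f(0)=1$. On $\mathcal G_0$, every eigenvalue $t$ of $B$ has $t\,p(t)^2\le\Lambda/(2k+1)^2\le\delta$. Thus
$$\|\hat x-x_\delta\|_B^2\le\delta\|x_\delta\|^2\le6Q ,$$
and (7) and (8) give $\mathbb E[\mathcal R(\hat x);\mathcal G_0]\le C\delta^\zeta$.

CG never increases the ridge objective, so $\delta\|\hat x\|^2\le\|b\|^2/n$ always. By Cauchy–Schwarz, the complement of $\mathcal G_0$ contributes at most $Cn^\alpha e^{-cn}\le C\delta^\zeta$. ∎

### C.3 Proof of Theorem 3

*Part 1.* Take $\delta=\max\{C_1\delta_n,\ C_2(\log n)/N\}$ and $\gamma=1/(N\delta)$. Let $\mathcal G$ be the part of $\mathcal G_0$ on which
$$\max_i\|a_i\|^2\le C_2\log n,\qquad\max_i\|a_i\|_{B^{-1}}^2\le C(d_\delta+\log n).$$
By [18] and a union bound, it has probability at least $1-C/n$. On $\mathcal G$ we have $\gamma\|a_i\|^2\le1$ for all $i$.

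Condition on data in $\mathcal G$. Write $r_k=\langle a_{i_k},x_k\rangle-b_{i_k}$ and $r_k'=\langle a_{i_k},u\rangle-b_{i_k}$. Expanding one step,
$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\gamma r_k^2+2\gamma r_kr_k'\le\|x_k-u\|^2-\tfrac\gamma2r_k^2+2\gamma r_k'^2 .$$
Summing and averaging over the indices gives
$$\sum_{k<N}\mathbb E\,r_k^2\le N\big(2\delta\|u\|^2+4\|Au-b\|^2/n\big).\tag{9}$$

Next, $x_{k+1}-u=(I-\gamma\widehat\Sigma)(x_k-u)+\gamma(h+\nu_k)$, where $\nu_k$ is $-r_ka_{i_k}$ minus its conditional mean. Averaging the iterates,
$$\bar x-u=-\chi(\widehat\Sigma)\,u+\sum_{k<N}\psi_k(\widehat\Sigma)(h+\nu_k),$$
where, on the spectrum of $\widehat\Sigma$,
$$0\le\chi(t)=\frac1N\sum_{j<N}(1-\gamma t)^j\le\min\{1,\delta/t\},$$
$$0\le\psi_k(t)=\frac\gamma N\sum_{j<N-1-k}(1-\gamma t)^j\le\frac2{N(t+\delta)} .$$

The terms in $u$ and $h$ have squared $B$-norm at most $CQ$. The $\nu_k$ are martingale differences, so their contribution in mean square is at most
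$$4N^{-2}\max_i\|a_i\|_{B^{-1}}^2\sum_{k<N}\mathbb E\,r_k^2 .$$
Now average over the data and use (8), (9) and $N\ge n$:
$$\mathbb E\big[\|\bar x-u\|_B^2;\mathcal G\big]\le C\delta^\zeta+C\,\frac{d_\delta+\log n}{n}\,(\mathcal K+\sigma^2)\le C\delta^\zeta .$$
Inequality (7) completes the proof of part 1.

*Part 2.* Intersect $\mathcal G$ with $\{\operatorname{tr}\widehat\Sigma\ge\frac14\}$. For large $n$, the resulting event $\mathcal G'$ has probability at least $\frac12$, and all $\gamma_k\le8$ on it.

As in [1], we pass to the mean iterate by Jensen's inequality. The conditional mean of $\bar x$ given $A$ is $x^\circ=g(\widehat\Sigma)\beta$, where $g$ is a convex combination of the functions $1-\prod_{j<k}(1-\gamma_jt)$. On the spectrum of $\widehat\Sigma$, every factor lies in $[-1,1]$, so $|g(t)|\le\min\{2,8Nt\}$ on $\mathcal G'$. Take $u$ with $\delta=1/N$. Then (6) gives
$$\mathbb E\big[\|x^\circ\|^2;\mathcal G'\big]\le8\|u\|^2+32N\,\mathbb E\|\beta-u\|_{\widehat\Sigma}^2\le CN^{1-\zeta}.$$

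Fix a small constant $\epsilon>0$. If $d\ge C(N/\epsilon)^{1/\alpha}$, the eigenvalues of $\Sigma$ below $\epsilon/N$ carry energy at least $c(\epsilon/N)^\zeta$. Projecting onto their eigenvectors,
$$\mathcal R(x^\circ)\ge c(\epsilon/N)^\zeta-(\epsilon/N)\|x^\circ\|^2 .$$
Hence $\mathbb E[\mathcal R(\bar x);\mathcal G]\ge(c\epsilon^\zeta-C\epsilon)N^{-\zeta}$. Since $\zeta<1$, the coefficient is positive for small $\epsilon$. ∎
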